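# Continuous DR-submodular Maximization: Residual Optimum and a Short Proof of the 1/e Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a non-monotone DR-submodular function over a down-closed convex set is a basic non-convex problem in machine learning. Bian, Levy, Krause and Buhmann showed that a Frank-Wolfe variant achieves a $1/e$ approximation for it, with a sublinear convergence rate.

In this note we give a simpler proof of their theorem. We first observe that the best value reachable from the current point, the *residual optimum*, loses at most a $\gamma$ fraction in a step of size $\gamma$. We then track one quantity: the current value plus the remaining time multiplied by the residual optimum. The proof needs no bound on the coordinates of the iterates and no estimate of their join with the global optimum. It covers every iterate, allows arbitrary step sizes, and removes one error term from the original statement.

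## 1 Introduction

DR-submodularity carries the diminishing returns property of set functions over to continuous domains [2]. Examples include multilinear extensions, softmax extensions of determinantal point processes, and mean-field objectives of log-submodular models [1].

For non-monotone objectives under down-closed convex constraints, the main guarantee of Bian et al. [1, Theorem 2] concerns a Frank-Wolfe variant with step size $\gamma$. After $k$ steps of total size $t^{(k)}$, it states that

$$
f(\mathbf x^{(k)})\ \ge\ t^{(k)}e^{-t^{(k)}}f(\mathbf x^*)-\frac{LD^2}{2}k\gamma^2-O(\gamma^2)f(\mathbf x^*). \tag{1}
$$

At $t^{(k)}=1$ this is a $1/e$ approximation. Their weaker $1/4$ guarantee, for a different algorithm, is an independent result that we do not treat.

The proof in [1] and its later versions [5, 6] follow the plan of Feldman, Naor and Schwartz [3]. A first induction bounds the coordinates of $\mathbf x^{(k)}$. A lemma converts this into a lower bound on $f(\mathbf x^{(k)}\vee\mathbf x^*)$. A second induction solves the resulting recurrence for $f(\mathbf x^{(k)})$. Much of this work comes from comparing every iterate with the same point $\mathbf x^*$. We compare each iterate with the optimum of the problem that remains. Our contributions are:

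- We bound the change of the residual optimum in one step, using a single vector identity (Lemma 1).
- We derive (1) from one inequality for one potential. The result has no $O(\gamma^2)f(\mathbf x^*)$ term and holds for arbitrary step sizes (Theorem 1).

### 1.1 Problem Statement

**Notation.** Vectors are written in boldface and compared coordinate by coordinate. The symbols $\vee$ and $\wedge$ stand for the coordinate-wise maximum and minimum, $\mathbf e_i$ is the $i$-th unit vector, and $\|\cdot\|$ is the Euclidean norm.

The setting is that of [1]. Let $\mathcal X=[0,\bar{\mathbf u}]\subset\mathbb R^n$. Let $\mathcal P\subseteq\mathcal X$ be a convex set of diameter $D$ that is *down-closed*: if $\mathbf x\in\mathcal P$ and $0\le\mathbf y\le\mathbf x$, then $\mathbf y\in\mathcal P$. Let $\mathbf x^*$ solve

$$
\max_{\mathbf x\in\mathcal P}f(\mathbf x), \tag{P}
$$

where $f:\mathcal X\to\mathbb R$ is non-negative and has the following two properties.

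**Definition 1 (DR-submodularity).** For all $\mathbf a\le\mathbf b$ in $\mathcal X$, all $i$, and all $h\ge0$ with $\mathbf b+h\mathbf e_i\in\mathcal X$,
$$f(\mathbf a+h\mathbf e_i)-f(\mathbf a)\ \ge\ f(\mathbf b+h\mathbf e_i)-f(\mathbf b).$$

**Definition 2 ($L$-Lipschitz gradients).** For all $\mathbf a,\mathbf b\in\mathcal X$, we have $\|\nabla f(\mathbf a)-\nabla f(\mathbf b)\|\le L\|\mathbf a-\mathbf b\|$.

Earlier proofs, and the ideas we take from them, are discussed in Section 4.

## 2 Underlying Properties of the Residual Problem

### 2.1 Properties Along Non-negative Directions

We use two standard facts, both verified in Appendix A. If $\mathbf a\le\mathbf b$ are in $\mathcal X$, then $f$ is concave on the segment from $\mathbf a$ to $\mathbf b$, and

$$
f(\mathbf b)\ \ge\ f(\mathbf a)+\langle\nabla f(\mathbf a),\mathbf b-\mathbf a\rangle-\frac L2\|\mathbf b-\mathbf a\|^2. \tag{2}
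$$

### 2.2 Relation Between Successive Residual Optima

**Definition 3 (Residual optimum).** For $\mathbf x\in\mathcal X$, let

$$
\mathcal Q(\mathbf x):=\{\mathbf z\in\mathcal P\mid \mathbf x+\mathbf z\le\bar{\mathbf u}\},
\qquad
R(\mathbf x):=\sup_{\mathbf z\in\mathcal Q(\mathbf x)}f(\mathbf x+\mathbf z).
$$

Clearly $R(0)=f(\mathbf x^*)$. Since $0\in\mathcal Q(\mathbf x)$, we also have $R(\mathbf x)\ge f(\mathbf x)\ge0$.

After a step, any candidate $\mathbf z$ can be repaired by removing part of its overlap with the step direction.

**Lemma 1.** *If $\mathbf x\in\mathcal X$, $\mathbf v\in\mathcal Q(\mathbf x)$ and $\gamma\in[0,1]$, then $R(\mathbf x+\gamma\mathbf v)\ge(1-\gamma)R(\mathbf x)$.*

*Proof.* Given $\mathbf z\in\mathcal Q(\mathbf x)$, put $\mathbf z':=\mathbf z-\gamma(\mathbf z\wedge\mathbf v)$, which lies in $\mathcal P$ by down-closedness. Since $\mathbf z+\mathbf v=(\mathbf z\vee\mathbf v)+(\mathbf z\wedge\mathbf v)$,

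$$
(\mathbf x+\gamma\mathbf v)+\mathbf z'=(1-\gamma)(\mathbf x+\mathbf z)+\gamma\big(\mathbf x+(\mathbf z\vee\mathbf v)\big).
$$

The right side is a convex combination of two comparable points of $\mathcal X$. Hence $\mathbf z'\in\mathcal Q(\mathbf x+\gamma\mathbf v)$, and concavity and non-negativity give $f(\mathbf x+\gamma\mathbf v+\mathbf z')\ge(1-\gamma)f(\mathbf x+\mathbf z)$. Take the supremum over $\mathbf z$. ∎

## 3 Analysis of the Non-monotone Frank-Wolfe Variant

Algorithm 1 is Algorithm 2 of [1], with the step sizes left free. The rule used there is $\gamma_k=\min\{\gamma,1-t^{(k)}\}$ for a fixed $\gamma\in(0,1]$.

> **Algorithm 1: Non-monotone Frank-Wolfe variant [1]**
>
> **Input:** problem (P); step sizes $\gamma_0,\dots,\gamma_{K-1}>0$ with sum $1$.
>
> 1. Set $\mathbf x^{(0)}\leftarrow0$ and $t^{(0)}\leftarrow0$.
> 2. For $k=0,\dots,K-1$:
>    - choose $\mathbf v^{(k)}\in\arg\max_{\mathbf v\in\mathcal Q(\mathbf x^{(k)})}\langle\nabla f(\mathbf x^{(k)}),\mathbf v\rangle$;
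>    - set $\mathbf x^{(k+1)}\leftarrow\mathbf x^{(k)}+\gamma_k\mathbf v^{(k)}$ and $t^{(k+1)}\leftarrow t^{(k)}+\gamma_k$.
>
> **Output:** $\mathbf x^{(K)}$.

Each iterate is a convex combination of $0$ and the earlier directions, so it belongs to $\mathcal P$. Also $\|\mathbf v^{(k)}\|\le D$, because $0\in\mathcal P$.

**Theorem 1.** *For $k=0,\dots,K$, the iterates of Algorithm 1 satisfy*

$$
f(\mathbf x^{(k)})\ \ge\ e^{-t^{(k)}}\Big[f(0)+t^{(k)}f(\mathbf x^*)\Big]-\frac{LD^2}{2}\sum_{j<k}\gamma_j^2 .
$$

The step rule of [1] has $\gamma_j\le\gamma$, and $f(0)\ge0$. This gives (1) without its last term.

**Corollary 1.** *With the step rule of [1], for every $\gamma\in(0,1]$ and every $k\le K$,*

$$
f(\mathbf x^{(k)})\ \ge\ t^{(k)}e^{-t^{(k)}}f(\mathbf x^*)-\frac{LD^2}{2}k\gamma^2 .
$$

*In particular, $\gamma=1/K$ yields $f(\mathbf x^{(K)})\ge e^{-1}f(\mathbf x^*)-\frac{LD^2}{2K}$.*

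Appendix B derives the output bound in terms of $K$ when $1/\gamma$ is not an integer.

**Proof of Theorem 1.** Write $f_j:=f(\mathbf x^{(j)})$, $R_j:=R(\mathbf x^{(j)})$ and $\delta_j:=LD^2\gamma_j^2/2$. For every $\mathbf z\in\mathcal Q(\mathbf x^{(j)})$, the choice of $\mathbf v^{(j)}$ and concavity give

$$
\langle\nabla f(\mathbf x^{(j)}),\mathbf v^{(j)}\rangle\ \ge\ \langle\nabla f(\mathbf x^{(j)}),\mathbf z\rangle\ \ge\ f(\mathbf x^{(j)}+\mathbf z)-f_j .
$$

Taking the supremum over $\mathbf z$ and applying (2), we get

$$
f_{j+1}\ \ge\ (1-\gamma_j)f_j+\gamma_jR_j-\delta_j. \tag{3}
$$

Fix $k$. For $j\le k$, let $s_j:=t^{(k)}-t^{(j)}\in[0,1]$ be the remaining time, and define

$$
\Phi_j:=f_j+s_jR_j .
$$

Note that $0\le\Phi_j\le2R_j$. For $j<k$ we have $s_{j+1}=s_j-\gamma_j\ge0$, so

$$
\begin{aligned}
\Phi_{j+1}+\delta_j
&\ \ge\ (1-\gamma_j)f_j+\gamma_jR_j+(s_j-\gamma_j)(1-\gamma_j)R_j &&\text{(by (3) and Lemma 1)}\\
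&\ =\ (1-\gamma_j)\Phi_j+\gamma_j^2R_j\\
&\ \ge\ \big(1-\gamma_j+\gamma_j^2/2\big)\Phi_j\ \ge\ e^{-\gamma_j}\Phi_j .
\end{aligned}
$$

Multiplying by $e^{-s_{j+1}}$ and summing over $j<k$ gives

$$
\Phi_k\ \ge\ e^{-t^{(k)}}\Phi_0-\sum_{j<k}e^{-s_{j+1}}\delta_j. \tag{4}
$$

Finally, $\Phi_k=f(\mathbf x^{(k)})$, $\Phi_0=f(0)+t^{(k)}f(\mathbf x^*)$, and $e^{-s_{j+1}}\le1$. ∎

**Remarks on the proof.** Inequality (3) is the usual estimate of the gain in one step. The savings are in the rest of the argument. The table compares it with [1] and with the analysis of a closely related algorithm by Mitra, Feldman and Karbasi [5], which is the simplest complete discrete-time analysis for problem (P) that we know.

| Ingredient | Proofs in [1, 5] | This proof |
|---|---|---|
| Size of the iterates | Coordinate-wise induction | Not needed |
| Loss from non-monotonicity | Extend a ray from $\mathbf x^*$ past the comparison point, and use the coordinate bound to keep it in $\mathcal X$ | One identity (Lemma 1) |
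| Recurrence | Second induction to verify a closed form, with a separate comparison to the exponential | One potential that telescopes |

Passing to $R$ has a further benefit. The inequality $R(\mathbf x)\ge f(\mathbf x)$ holds by definition, whereas $f(\mathbf x\vee\mathbf x^*)\ge f(\mathbf x)$ can fail. This inequality lets the surplus $\gamma_j^2R_j$ pay for the gap between $1-\gamma_j$ and $e^{-\gamma_j}$ within each step. Consequently no error proportional to $f(\mathbf x^*)$ arises, and Theorem 1 needs no separate case for a shortened last step.

## 4 Related Work

**Proofs of the 1/e guarantee.** The ratio originates with measured continuous greedy for multilinear extensions [3]. Algorithm 1 and the bound (1) are due to Bian et al. [1], whose estimate of $f(\mathbf x\vee\mathbf x^*)$ generalizes a lemma of Chekuri, Jayram and Vondrák [4]. For equal steps, Mitra et al. [5] solve the recurrence exactly and obtain the coefficient $k\gamma(1-\gamma)^{k-1}$. Their calculation already avoids a loss proportional to $f(\mathbf x^*)$ in that case.

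Du [6] analyzes the algorithm with the Lyapunov function $e^tf(\mathbf x(t))-tf(\mathbf x^*)$, and still uses both the coordinate bound and the join estimate. Lu et al. [7] obtain $1/e$ for a different algorithm through a surrogate function, again using an estimate of the join type. For monotone objectives, a bound with arbitrary step sizes and an $f(0)$ term appears in [2].

**Step-by-step comparisons for set functions.** The closest antecedent of our argument is the analysis of the random greedy algorithm of Buchbinder et al. [8] under a cardinality constraint, as presented by Chen et al. [9, Section 2.2]. There, the expected value of the union of the current set with a fixed optimum is shown to decay slowly in each step. That recurrence is then solved together with one for the gain. Lemma 1 is a continuous counterpart of this decay estimate. Repairing a comparison solution after each step is also familiar, for instance from double greedy [10]. What we add is the use of the residual optimum and the potential $f+sR$, which merges the two recurrences for arbitrary step sizes. We have not found this argument in earlier work.

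**Better approximation ratios.** Other algorithms exceed $1/e$. Buchbinder and Feldman [11] reach $0.401$, and recent preprints give $2\sqrt3-3$ [12] and a characterization of the optimal ratio [13]. Their analyses are considerably longer and do not concern the iterates of Algorithm 1.

## 5 Conclusion

We have reproved the $1/e$ guarantee of Bian et al. from one property of the residual optimum and one potential inequality. Under the original assumptions, the argument bounds every iterate, keeps the original smoothness term, and allows any step sizes that sum to one.

# Appendix

## A Proofs for the Standard Properties

We may delete any coordinate with $\bar u_i=0$. Dividing the inequality of Definition 1 by $h$ and letting $h\downarrow0$ gives $\nabla f(\mathbf a)\ge\nabla f(\mathbf b)$ whenever $\mathbf a\le\mathbf b$. Points on the upper boundary of $\mathcal X$ are covered by continuity of $\nabla f$.

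For $\mathbf a\le\mathbf b$, let $\varphi(\lambda):=f(\mathbf a+\lambda(\mathbf b-\mathbf a))$ on $[0,1]$. Its derivative

$$\varphi'(\lambda)=\langle\nabla f(\mathbf a+\lambda(\mathbf b-\mathbf a)),\mathbf b-\mathbf a\rangle$$

is non-increasing, so $\varphi$ is concave. Definition 2 and the Cauchy–Schwarz inequality give $\varphi'(\lambda)\ge\varphi'(0)-L\lambda\|\mathbf b-\mathbf a\|^2$. Integrating over $[0,1]$ proves (2). ∎

## B The Output Bound with a Shortened Last Step

Corollary 1 of [1] states that

$$f(\mathbf x^{(K)})\ \ge\ e^{-1}f(\mathbf x^*)-\frac{LD^2}{2K}-O(K^{-2})f(\mathbf x^*).$$

This is immediate from (1) when $\gamma=1/K$. For completeness we check it for every $\gamma\in(0,1]$, where $K=\lceil1/\gamma\rceil$.

If $K\le5$, then $e^{-1}\le10/K^2$, so the bound follows from $f\ge0$. If $K\ge6$, then $\gamma<1/5$ and $\gamma<6/(5K)$. Taking $k=K$, we have

$$
\sum_{j<K}e^{-s_{j+1}}\gamma_j^2\ \le\ \gamma e^{\gamma}\sum_{j<K}\gamma_je^{t^{(j)}-1}\ \le\ \gamma e^{\gamma}\int_0^1e^{t-1}\,dt\ \le\ \frac{6e^{1/5}(1-e^{-1})}{5K}\ <\ \frac1K .
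$$

Thus (4) gives the bound without its last term. ∎
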